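# Revising Finite Automata with Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A large deterministic finite automaton (DFA) is a few edits away from being correct. Can it be repaired without being relearned? We show that it can, given membership and equivalence queries. Suppose that an $n$-state DFA needs $e$ edits, and that the counterexamples, which an adversary chooses, have length at most $m$. A deterministic polynomial-time algorithm is given that finds the minimal DFA of the target with $\tilde O(e^9m^3)$ queries. The number of states and the alphabet size enter only through logarithms. Some intermediate hypotheses are programs rather than DFAs, which is unavoidable. Under standard cryptographic assumptions, no polynomial-time algorithm can reduce the exponent of $m$ below 2, and no bound polynomial in $e$, $m$ and $\log n$ is possible for tree automata.

## 1. INTRODUCTION

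Suppose that you have spent a month building an exact finite-state model of a network device, and the vendor then ships a small patch. Three transitions out of a million now lead somewhere else, and you are not told which. You can run the device on inputs of your choice, and your users will report inputs on which your model is wrong. You would like the cost of the repair to depend on the three and hardly at all on the million.

This is a problem of *theory revision*. Sloan and Turán [22] formalized revision in the query model, asking for a number of queries polynomial in the number of edits and polylogarithmic in the size of the theory. Goldsmith and Sloan [9] gave revision algorithms for classes of Horn sentences and DNF formulas, and closed by asking for revision algorithms for DFAs. Automata appear again among the open problems of the later survey [12].

The difficulty is that a learner can examine a state only by reaching it. One wrong transition can spoil every access word computed from the old model. After that transition the learner does not know where in the model it is, so it cannot design tests for the next fault. Trying all combinations of edits takes time $n^{\Omega(e)}$.

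Our main result (Theorem 9) is that **every DFA can be revised in polynomial time with a number of queries polynomial in the number of edits, the length of the counterexamples, and the logarithm of the size of the automaton.** We assume nothing about the structure of the automaton or the choice of counterexamples. The initial automaton may even be a disjoint union of many old models.

We also determine in what respects the result can be improved. Learning a DFA from scratch needs only a logarithmic dependence on the counterexample length $m$ [21]. For efficient revision, the exponent of $m$ must be at least 2, assuming pseudorandom functions in $\mathrm{NC}^1$ (Theorem 13). Our algorithm achieves exponent 3. Under the same assumption, the main result fails for tree automata (Theorem 14).

### 1.1 More details about the model

We use Angluin's oracles [2]. The query $\mathrm{MQ}(w)$ tells whether the target accepts $w$. The query $\mathrm{EQ}(h)$ returns either "Correct" or an arbitrary word on which $h$ is wrong. As usual, bounds on time and queries must hold throughout the run, in terms of the longest counterexample received so far.

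A hypothesis may be any polynomial-time program. The program has no access to the oracles. Some such freedom is necessary: with polynomial-size DFAs as hypotheses, a single edit can cost nearly $\sqrt n$ queries even when counterexamples are very short (Proposition 11). Our final output is nevertheless the minimal DFA of the target. We do not produce a shortest list of edits.

### 1.2 Related work

From scratch, an $n$-state DFA over $\Sigma$ can be learned with $O(|\Sigma|n^2+n\log m)$ queries [2, 21]. Learning with the help of an old model is known as *adaptive* automata learning, and goes back to Groce, Peled and Yannakakis [13]. Ferreira, van Heerdt and Silva [6] report experimental savings on automata subjected to a few random edits. Kruger, Junges and Rot [16] match learned states against the states of reference machines. They obtain large savings in practice, and prove the bound $O(|\Sigma|n^2+|\Sigma|no+no^2+n\log m)$ for references with $o$ states. We know of no published polynomial-time algorithm for general DFAs, with a growing number of edits, whose query bound is sublinear in $n$. The revision algorithms of [9, 10, 11, 22] concern Boolean formulas.

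If running time is ignored, the halving algorithm [17] revises a DFA with $O(e\log(en|\Sigma|))$ equivalence queries. The problem is therefore a computational one.

Our algorithm uses Angluin's observation tables [1, 2], the doubling rule of Littlestone's Winnow [17], and weighted majority [18]. Enlarging a set of candidates whenever a mistake bound is exceeded is an idea from Blum, Hellerstein and Littlestone [5]. The lower bounds use repeated inputs as in [15, 20], fingerprints [8], and Angluin and Kharitonov's strategy of making membership queries useless [3].

### 1.3 Unrelated work

Automata are also corrected in order to give feedback to students [14]. In that setting the intended language is known. Fica and Otop [7] study automata learning with advice, but their advice is a string rewriting system that the target respects, rather than an approximate model.

## 2. DEFINITIONS AND NOTATION

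All DFAs are complete, and logarithms are to base 2. A *transition* is a pair $t=(q,a)$ of a state and a letter. The empty word is $\varepsilon$. We write $v_{\le i}$ for the first $i$ letters of $v$ and $v_{>i}$ for the rest. Both $\varepsilon$ and $v$ count as prefixes and as suffixes of $v$. Ties in votes are resolved as 0.

The initial automaton $A_0$ has $n$ states, alphabet $\Sigma$, and transition function $\delta_0$. An *edit* does one of the following:

- redirects one transition;
- changes whether one state accepts;
- moves the start state;
- adds a *spare* state, which is rejecting and has a loop on every letter.

The *revision distance* $e$ is the least number of edits that turn $A_0$ into a DFA for the target language. We fix such a DFA and call it the *target*. Its transition function is $\delta$, and $f(w)\in\{0,1\}$ is its output on $w$. The length of the longest counterexample is $m$. We take $e,m\ge1$, and the learner knows neither. Put $L=\log(2emn|\Sigma|)$. The notation $\tilde O$ hides powers of $L$.

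To *pad $A_0$ by $k$* is to add $k$ spare states. When $k\ge e$, we regard the target as an automaton on the states of the padded automaton. A transition $t$ is *faulty* if $\delta(t)\ne\delta_0(t)$. At most $e$ transitions are faulty.

Write $[u]$ for the state of the target after reading $u$, and $[X]=\{[u]:u\in X\}$. The *$p$-run* of $v$ is the sequence of transitions that $\delta_0$ follows on $v$ from state $p$. The learner can compute $p$-runs, but it cannot observe $[u]$. The following is immediate by induction.

**PROPOSITION 1.** *Let $[u]=p$, and let $t_1,t_2,\dots$ be the $p$-run of $v$. If none of $t_1,\dots,t_{i-1}$ is faulty, then the target, reading $v$ from $p$, begins with $t_1,\dots,t_i$. In particular $[uv_{\le i}]=\delta(t_i)$.*

## 3. REVISING A DFA TO A PROGRAM

Algorithm FINDPROGRAM produces a program that computes $f$ exactly. Section 4 turns that program into a DFA.

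In this section we may assume that the target and the padded automaton have the same accepting states. To arrange this, add to both an end marker $\dashv$ and two absorbing states, *yes* and *no*. Each old state moves on $\dashv$ to *yes* if it was accepting and to *no* otherwise, and now only *yes* accepts. A change of acceptance becomes a redirected transition. A new membership query costs at most one old one. A hypothesis $h$ is submitted as $w\mapsto h(w{\dashv})$, and a counterexample $w$ is read as $w{\dashv}$. The asymptotic bounds are unaffected.

### Anchors

When the target takes a faulty transition, it forgets the past and lands in one of at most $e$ states. Between such moments it behaves like $A_0$. We therefore keep a set $P$ of words, called *anchors*, that should eventually reach these landing states. Most anchors will be useless, and we never find out which.

Each anchor $c$ has a *predictor* for the function $v\mapsto f(cv)$. Along with $v$, the predictor receives *hints* $T(d,i)\in\{0,1\}$ for $d\in P$ and $1\le i\le|v|$. The *true* hints are
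$$T(d,i)=f(dv_{>i}).$$
Define $h_c(v)$, by recursion on $|v|$, as the output of $c$'s predictor on $v$ with the hints $T(d,i)=h_d(v_{>i})$. Our hypothesis is $h_\varepsilon$. It is evaluated by dynamic programming over the suffixes of its input.

The list $W_c$ holds the words on which $c$'s predictor has been caught in a mistake despite true hints. In phase $k$, let $N$ be the number of transitions of the padded automaton, and put
$$C=k\lceil\log N\rceil,\qquad M_0=C+2(C+1)(2C+1)(2+\log|P|),\qquad M=\lceil 3(M_0+\log N)\rceil.$$

**Algorithm 1** FINDPROGRAM.

```
 1: P = {ε}
 2: for phase k = 1, 2, ... do
 3:   pad A0 by k; give each c in P a fresh predictor and an empty list W_c
 4:   while |W_c| ≤ M for all c in P do
 5:     if (w = EQ(h_ε)) is "Correct" then return h_ε
 6:     ask MQ(ds) for every d in P and every suffix s of w
 7:     choose c in P and a suffix v of w with h_c(v) ≠ f(cv),
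          with v as short as possible
 8:     UPDATE(c, v)                               {appends v to W_c}
 9:   for the c with |W_c| > M, add cy to P for every prefix y of a word in W_c
```

A choice exists in Line 7 because $h_\varepsilon(w)\ne f(w)$. Since $v$ is shortest, all the hints used to compute $h_c(v)$ were true.

### Predictors

Fix a phase and an anchor $c$. Let $E_c$ be the set of suffixes of words in $W_c$. Write $u\approx u'$ if $f(us)=f(u's)$ for all $s\in E_c$. For a prefix $y$ of a word in $W_c$, put
$$V(y)=\{d\in P: d\approx cy\}.$$
These sets only shrink as $W_c$ grows. If $[cy]\in[P]$, then $V(y)$ is never empty.

The predictor has one *expert* for each state $p$, which works on the assumption that $[c]=p$. It outputs the weighted majority of the experts' predictions. Every expert starts with weight 1.

**Algorithm 2** UPDATE$(c,v)$.

```
1: run every expert's SCAN on v with the true hints
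2: append v to W_c
3: ask MQ(cys), unless already known, for every prefix y of a word in W_c
     and every s in E_c; recompute the sets V(y)
4: for each expert that was wrong in Line 1 do
5:   halve its weight and run its CORRECT on v
```

The values $f(ds)$ needed to compute $V(y)$ were obtained in Line 6 of FINDPROGRAM. The experts ask no queries of their own, which is why we can afford one for every state.

Each expert keeps a *suspicion* $x_t$ for every transition $t$, initially $1/N$. For a set $D$ of transitions, write $x(D)=\sum_{t\in D}x_t$. The expert may also keep a *record* $(\alpha_t,G_t)$ for $t$. Here $\alpha_t$ is a word whose $p$-run ends with $t$, and $G_t$ is a set of transitions to blame if $c\alpha_t$ turns out not to reach $\delta(t)$. Initially there are no records. A transition is *cleared* if it has a record and $V(\alpha_t)=\emptyset$.

The expert follows $A_0$, ignoring cleared transitions, until it has accumulated one unit of suspicion. It then stops trusting $A_0$ and consults the hints.

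**Algorithm 3** SCAN$(v,T)$ for expert $p$. The $p$-run of $v$ is $t_1,\dots,t_{|v|}$.

```
1: D = ∅
2: for i = 1, ..., |v| do
3:   D_i = D;  t = t_i
4:   if t is not in D and t is not cleared then
5:     add t to D
6:     if t has a record then vote(t) = majority of T(d,i) over d in V(α_t)
7:     else vote(t) = 0
8:     if x(D) ≥ 1 then return the x-weighted majority of the votes in D
9: return 1 if δ0(p,v) is accepting, and 0 otherwise
```

In the next routine, the scanned positions and the sets $D_i$ and $D$ are those of the scan in Line 1 of UPDATE. The relation $\approx$ is the new one, after $v$ has been appended. A *conflict* is a scanned position $i$ such that $t_i$ has a record and $cv_{\le i}\not\approx c\alpha_{t_i}$. This includes positions whose transitions are cleared. To *promote* a set is to double the suspicion of each member and then erase all of the expert's records.

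**Algorithm 4** CORRECT$(v)$ for expert $p$.

```
1: if there is a conflict then
2:   let i be the first conflict and t = t_i; promote D_i ∪ G_t
3: else if the scan reached its Line 9 then
4:   promote D
5: else for each t in D that has no record do
6:   (α_t, G_t) = (v_{≤i}, D_i), where i is the position at which t joined D
```

An expert can wrongly clear a faulty transition, because the recorded word may itself pass through a fault. The conflict test ensures that when this causes a mistake, the expert still makes progress. We prove this in a series of lemmas.

### Analysis

Let $y$ be a prefix of a word in $W_c$. A set $G$ *guards* position $j$ of $y$ if either the $j$th transition of the $p$-run of $y$ belongs to $G$, or $V(y_{\le j})=\emptyset$. Once true, this remains true for the rest of the phase.

**LEMMA 2.** *(a) In CORRECT, if no conflict precedes the scanned position $i$, then $D_i$ guards all positions of $v$ before $i$, and $x(D_i)<1$. If Line 4 is reached, then $D$ guards all positions of $v$, and $x(D)<1$.*

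*(b) For every record $(\alpha_t,G_t)$, the $p$-run of $\alpha_t$ ends with $t$, the set $G_t$ guards all positions of $\alpha_t$ before the last, and $x(G_t)<1$.*

PROOF. The bounds on suspicion in (a) hold because the scan had not returned in its Line 8. Consider one of the positions $j$ in question. Once $j$ has been processed, either $t_j\in D$ or $t_j$ was cleared. In the second case $V(\alpha_{t_j})=\emptyset$. Since $j$ is not a conflict, $V(v_{\le j})=V(\alpha_{t_j})=\emptyset$. This proves (a).

Records are created only when there is no conflict, so (b) holds at creation by (a). Suspicions do not change during the life of a record. □

Call $v$ *familiar* if every faulty transition $t$ that the target uses when reading $v$ from $[c]$ has $\delta(t)\in[P]$. In the next three lemmas we assume that **$k\ge e$ and every word in $W_c$ is familiar**, and we consider the expert $p=[c]$.

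**LEMMA 3.** *Suppose that $G$ contains no faulty transition and guards positions $1,\dots,j$ of $y$. Then none of the first $j$ transitions of the $p$-run of $y$ is faulty.*

PROOF. Otherwise let $t_i$ be the first faulty one. By Proposition 1 and familiarity, $[cy_{\le i}]=\delta(t_i)\in[P]$. Hence $V(y_{\le i})\ne\emptyset$, and so $t_i\in G$, a contradiction. □

**LEMMA 4.** *Expert $p$ runs CORRECT at most $M_0$ times.*

PROOF. We first show that every promoted set contains a faulty transition.

Suppose that the set $D_i\cup G_t$ in Line 2 contains none. By Lemmas 2 and 3, the $p$-runs of $v_{\le i}$ and $\alpha_t$ have no faulty transition before their common last transition $t$. Thus $[cv_{\le i}]=\delta(t)=[c\alpha_t]$, and $i$ cannot be a conflict.

Suppose that the set $D$ in Line 4 contains none. By the same lemmas, the whole $p$-run of $v$ is free of faults. Then the expert's prediction was right, again a contradiction.

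By Lemma 2, a transition is doubled only when its suspicion is less than 1. So each transition is doubled at most $\lceil\log N\rceil$ times, and there are at most $C$ promotions. Each promotion adds less than 2 to the total suspicion, which therefore never exceeds $2C+1$.

It remains to count the calls that reach Line 5. Define
$$\psi(t)=\begin{cases}2+\log|P|&\text{if $t$ has no record,}\\ 1+\log|V(\alpha_t)|&\text{if $t$ has a record and is not cleared,}\\ 0&\text{if $t$ is cleared,}\end{cases}$$
and let $\Phi=\sum_t x_t\psi(t)$. Then $0\le\Phi\le(2C+1)(2+\log|P|)$. Between promotions the $x_t$ are constant, and no $\psi(t)$ increases.

In a call that reaches Line 5, the scan ended in a vote and the vote was wrong. So the transitions that voted wrongly have total suspicion at least $1/2$. Let $t$ be one of them, and let $i$ be the position at which it joined $D$.

- If $t$ had no record, it now gets one, and $\psi(t)$ drops by at least 1.
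- If $t$ had a record, then $f(c\alpha_tv_{>i})=f(cv)\ne\mathrm{vote}(t)$, because $i$ is not a conflict and $v_{>i}\in E_c$. At least half of the anchors $d$ in the old set $V(\alpha_t)$ have $f(dv_{>i})=\mathrm{vote}(t)$. These have now left $V(\alpha_t)$, so again $\psi(t)$ drops by at least 1.

Thus the update lowers $\Phi$ by at least $1/2$. The promotions divide the phase into at most $C+1$ intervals, and each interval contains at most $2(2C+1)(2+\log|P|)$ such calls. Adding the promotions gives $M_0$. □

**LEMMA 5.** $|W_c|\le M$.

PROOF. The experts start with total weight at most $N$. In each call of UPDATE the weighted majority is wrong, so the total is multiplied by at most $3/4$. By Lemma 4, expert $[c]$ keeps weight at least $2^{-M_0}$. Hence $|W_c|\le(M_0+\log N)/\log(4/3)\le M$. □

**THEOREM 6.** *FINDPROGRAM runs in polynomial time and returns a polynomial-time program for $f$. It uses $O(e^6mL^6)$ equivalence queries and $O(e^9m^3L^9)$ membership queries.*

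PROOF. Each counterexample lengthens one list, so a phase makes at most $|P|M+1$ equivalence queries.

Suppose that a phase $k\ge e$ reaches Line 9. By Lemma 5, the long list $W_c$ contains a word that is not familiar. Some prefix $y$ of that word has $[cy]=\delta(t)\notin[P]$ for a faulty $t$, and Line 9 adds $cy$ to $P$. This can happen at most $e$ times. So the algorithm returns by phase $2e$, and it returns only a correct program.

Each phase adds at most $(M+1)m$ anchors. The final set therefore satisfies
$$|P|=O\big(e^3mL^2(2+\log|P|)\big).$$
It follows that $\log|P|=O(L)$, that $|P|=O(e^3mL^3)$, and that $M=O(e^2L^3)$ in every phase. The number of equivalence queries is $O(e|P|M)=O(e^6mL^6)$.

A counterexample causes at most $|P|(m+1)$ membership queries in Line 6, and $O(Mm^2)$ new ones in UPDATE. Together these are $O(e^3m^2L^3)$, which gives the stated total.

Anchors have length $O(em)$. There are polynomially many experts, and all weights have polynomially many bits. So the algorithm and its hypotheses run in polynomial time. □

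## 4. RECOVERING THE AUTOMATON

We return to the original alphabet. The program of Theorem 6 now answers membership queries for free. Running Angluin's algorithm would give a DFA, but might take about $n$ equivalence queries. We use $A_0$ a second time to avoid that cost. All hypotheses in this section are DFAs.

The first lemma, a variant of the observation table construction [1, 2], reduces the task to finding words that reach the states of the target.

**LEMMA 7.** *Given a program for $f$ and a finite set $X$ of words containing $\varepsilon$, one can construct a DFA $H(X)$ with the following property. From any counterexample $w$ to $H(X)$, one can compute a prefix $y$ of $w$ with $[y]\notin[X]$. Both computations take polynomial time.*

PROOF. For a set $E$ of words containing $\varepsilon$, write $u\approx_Eu'$ if $f(us)=f(u's)$ for all $s\in E$. Call $E$ *stable for $X$* if $u\approx_Eu'$ implies $ua\approx_Eu'a$ for all $u,u'\in X$ and $a\in\Sigma$. Any $E$ can be enlarged to a stable set: whenever $u\approx_Eu'$ but $s\in E$ separates $ua$ from $u'a$, add $as$. Each step splits a class of $X$, so there are fewer than $|X|$ steps.

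Take a stable $E$. The states of $H(X)$ are the $\approx_E$-classes that meet $X$, together with a rejecting sink. The start state is the class of $\varepsilon$. For $u\in X$, the class of $u$ accepts if $f(u)=1$. On the letter $a$ it moves to the class of $ua$ if that class meets $X$, and to the sink otherwise.

Given $w$, enlarge $E$ to a set $E'$ that is stable for $X$ together with the prefixes of $w$. Suppose that for every $j$ there is a $u_j\in X$ with $u_j\approx_{E'}w_{\le j}$. Then
$$u_jw_{j+1}\approx_{E'}w_{\le j+1}\approx_{E'}u_{j+1}.$$
Since $E\subseteq E'$, the automaton $H(X)$ passes through the classes of $u_0,u_1,\dots$ on $w$. It outputs $f(u_{|w|})=f(w)$, a contradiction. So $E'$ separates some prefix $y$ from every word of $X$, and we return that prefix. □

We build $X$ by extending prefixes of old counterexamples along shortest paths of $A_0$. When such a path misses its intended state, it contains a fault. We cannot tell which path was responsible, so we divide at most one unit of *blame* among all the candidates. A transition is avoided only after it has collected enough blame. Blame is kept separately for each guess $p$ of the state where the last fault landed.

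**Algorithm 5** FINDDFA$(k)$.

```
 1: pad A0 by k;  U = {ε};  blame(p,t) = 0 for all states p and transitions t
 2: loop
 3:   for each p, let B_p = {t : blame(p,t) ≥ 2(k+1)}
 4:   for all p, q, q', let β_p(q,q') be a shortest word that δ0 takes
        from q to q' without using B_p, if there is one
 5:   X = { u β_p(q,q') : u in U, and p, q, q' such that β_p(q,q') exists }
 6:   if (w = EQ(H(X))) is "Correct" then return H(X), minimized
 7:   let y be the prefix of w given by Lemma 7
 8:   for each p do
 9:     Y_p = ∅
10:     for all 0 ≤ a ≤ i < |y| do
11:       q = δ0(p, y_{a+1}...y_i);  q' = δ0(p, y_{>a})
12:       if β_p(q,q') exists and has length ≤ |y| then
            add the transitions of its q-run to Y_p
13:     add 1/|y|^3 to blame(p,t) for each t in Y_p
14:   add all prefixes of y to U
```

Since $\beta_p(q,q)=\varepsilon$, we have $U\subseteq X$. In particular $y\ne\varepsilon$.

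**LEMMA 8.** *If $k\ge e$, then FINDDFA$(k)$ receives at most $4(k+1)^3m^3$ counterexamples.*

PROOF. Consider the first $J$ rounds that receive counterexamples. In every round $|Y_p|\le|y|^3$, so each $p$ hands out at most one unit of blame. Hence $|B_p|\le J/(2(k+1))$ throughout. The sets $B_p$ only grow.

Let $Z$ consist of the target's start state and the states $\delta(t)$ for faulty $t$. Then $|Z|\le e+1$.

Fix a round, and let $i$ be the largest index with $[y_{\le i}]\in[U]$ before Line 14. It exists because $\varepsilon\in U$, and $i<|y|$ because $[y]\notin[X]$. Every state that the target visits after position $i$ joins $[U]$ for the first time in this round. Let $a\le i$ be the last position up to $i$ at which the target uses a faulty transition, with $a=0$ if there is none. Put $p=[y_{\le a}]\in Z$.

*Case 1: The target uses a faulty transition $t$ after position $i$.* Then $\delta(t)$ joins $[U]$. There are at most $e$ such rounds.

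*Case 2: Case 1 does not hold, but the target uses some $t\in B_p$ after position $i$.* Again $\delta(t)$ joins $[U]$, so each $t$ accounts for at most one round. There are at most $\sum_{p\in Z}|B_p|\le J/2$ such rounds.

*Case 3: Neither of these holds.* No faulty transition is used after position $a$. So for this choice of $p$, $a$ and $i$, Line 11 computes $q=[y_{\le i}]$ and $q'=[y]$. The word $y_{>i}$ leads from $q$ to $q'$ under $\delta_0$ and avoids $B_p$. Thus $\beta=\beta_p(q,q')$ exists and has length at most $|y|$.

Choose $u\in U$ with $[u]=q$. If the $q$-run of $\beta$ had no faulty transition, we would have $[y]=[u\beta]\in[X]$. So $Y_p$ contains a faulty $t\notin B_p$, and $\mathrm{blame}(p,t)$ grows by at least $m^{-3}$. This can happen at most $2(k+1)m^3$ times before $t$ enters $B_p$. There are at most $e(e+1)$ pairs $(p,t)$ with $p\in Z$ and $t$ faulty.

Altogether $J\le e+J/2+2e(e+1)(k+1)m^3$. Since $e\le k$, the bound follows. □

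**THEOREM 9.** *There is a deterministic algorithm that, given any DFA $A_0$ and oracles for a target at revision distance $e$, outputs the minimal DFA of the target. It runs in time polynomial in $n$, $|\Sigma|$, $e$ and $m$, and uses*
$$O\big(e^9m^3\log^9(2emn|\Sigma|)\big)$$
*queries.*

PROOF. Run FINDPROGRAM. Then run FINDDFA$(k)$ for $k=1,2,4,\dots$, abandoning a run when it exceeds the bound of Lemma 8 for the current value of $m$. The first run with $k\ge e$ is not abandoned. These runs use $O(e^3m^3)$ equivalence queries in total, and no calls to the membership oracle. Each set $X$ has at most $|U|(n+k)^3$ words, all of length at most $m+n+k$, so the time is polynomial. □

For ordered binary decision diagrams (OBDDs), the counterexample length is simply the number of variables.

**COROLLARY 10.** *Suppose that $e$ edges of an $n$-node OBDD on $m$ variables are redirected, respecting the variable order. An OBDD for the resulting function can be found in polynomial time with $\tilde O(e^9m^3)$ queries.*

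PROOF. Give each node a chain of waiting states, one for each earlier level. This yields a DFA with $O(nm)$ states that accepts only words of length $m$, and in which each edge of the OBDD is one transition. Apply Theorem 9, restricting each hypothesis to words of length $m$. A counterexample to the restriction is also a counterexample to the hypothesis. The final DFA, so restricted, unrolls into an OBDD. □

## 5. LOWER BOUNDS

For a finite field $\mathbb F$, an element $r\in\mathbb F$ and a word $y\in\{0,1\}^\lambda$, the *fingerprint* of $y$ is $\pi_r(y)=\sum_iy_ir^i$. Two distinct words have the same fingerprint for at most $\lambda$ values of $r$.

### DFAs as hypotheses

We begin with a standard adversary argument, which explains our choice of hypotheses.

**PROPOSITION 11.** *A deterministic algorithm whose hypotheses and output are DFAs of polynomial size needs $\sqrt n/\log^{O(1)}n$ queries, even when $e=1$ and $m=O(\log^2n)$.*

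PROOF. Let $|\mathbb F|=R$ be a power of 2, and let $\lambda=\log^2R$. For each $r$, a DFA with $\Theta(\lambda R)$ states accepts the words $yy'$ with $y,y'\in\{0,1\}^\lambda$ and $\pi_r(y)=\pi_r(y')$. Let $A_0$ be the disjoint union of these, so $n=\Theta(\lambda R^2)$. One edit selects any component.

Answer all queries according to the language $\{yy:y\in\{0,1\}^\lambda\}$. Every DFA with fewer than $2^\lambda=n^{\Theta(\log n)}$ states disagrees with this language on a word of length $2\lambda$, so counterexamples are available. Each answer eliminates at most $\lambda$ components. Counting the output as a last query, at least $R/\lambda$ queries are needed. □

### Arbitrary hypotheses

We now allow randomized polynomial-time algorithms with arbitrary polynomial-time hypotheses. Against every teacher, such an algorithm must be correct and stay within its bounds with probability at least $2/3$.

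**Assumption.** There is a pseudorandom family $F_K:\{0,1\}^\lambda\to\{0,1\}$, with keys of length polynomial in $\lambda$, such that $(K,y)\mapsto F_K(y)$ has polynomial-time uniform $\mathrm{NC}^1$ circuits. Pseudorandom means that no polynomial-time oracle algorithm distinguishes $F_K$ from a random function with non-negligible advantage.

Naor and Reingold [19] construct such families, with preprocessed keys, from the decisional Diffie–Hellman assumption and from the hardness of factoring. By Barrington's theorem [4], $F_K(y)$ is computed by a width-5 branching program of length $\ell=\mathrm{poly}(\lambda)$, each step of which reads one predetermined bit of $K$ or of $y$.

**LEMMA 12.** *Suppose that an initial automaton can be built in time $\mathrm{poly}(\lambda)$. Let $y\mapsto\langle y\rangle$ encode $\{0,1\}^\lambda$ by inputs of size $m$, with polynomial-time encoding, recognition and decoding. Suppose that there are targets $A_{K,\kappa}$ within distance $e\le\mathrm{poly}(\lambda)$, where $\kappa$ is random and independent of $K$, such that:*

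*(i) $A_{K,\kappa}$ outputs $F_K(y)$ on $\langle y\rangle$;*

*(ii) for every $K$, each fixed input that is not an encoding is accepted with probability at most $\eta$ over $\kappa$.*

*Then, under the Assumption, the query bound of any polynomial-time revision algorithm exceeds $1/(6\eta)$ at these parameters, for all large $\lambda$.*

PROOF. Otherwise we distinguish an oracle $O=F_K$ from a random one as follows. Simulate the algorithm, and reject if it exceeds its time or query bound. Answer $\mathrm{MQ}(\langle y\rangle)$ by $O(y)$, and answer all other membership queries by 0. Test each hypothesis, including the final output, on $\langle y\rangle$ for $\lambda$ fresh random values of $y$. If it agrees with $O$ on all of them, accept. Otherwise return a disagreement as the counterexample, or reject if the algorithm has halted.

If $O$ is random, we accept with negligible probability.

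If $O=F_K$, draw an independent $\kappa$, which the simulation never uses. By (ii), with probability at least $5/6$ all our membership answers agree with $A_{K,\kappa}$. On that event the simulation coincides, for as long as it lasts, with a true run on $A_{K,\kappa}$ whose teacher first looks for counterexamples by the same sampling. With probability at least $2/3$ the true run stays within its bounds and succeeds. It then reaches a hypothesis that passes the test, at the latest when it halts, and until that point every counterexample has size $m$. So we accept with probability at least $1/2$. □

Line 3 of UPDATE splices every prefix to every suffix, at a cost quadratic in $m$. In the next construction a splice is accepted only at a hidden pair of positions, which forces a comparable cost.

**THEOREM 13.** *Under the Assumption, for no constants $d$ and $\gamma>0$ does a polynomial-time algorithm revise all DFAs over $\{0,1\}$ with $O((e\log n)^d\,m^{2-\gamma})$ queries.*

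PROOF. We may assume $\gamma\le1$. Let $R$ be the power of 2 with $\lambda^b\le R<2\lambda^b$, where the constant $b\ge1$ is chosen below. Let $|\mathbb F|=R^3$, and let $\kappa=(r,r',r'')$ be uniform in $\mathbb F^3$. Let $\phi(y)\in\{0,\dots,R-1\}$ be given by the first $\log R$ bits of $r'\pi_r(y)+r''$. Define
$$\tau_0(y)=0,\qquad \tau_j(y)=jR+\phi(y)\quad(0<j<\ell),\qquad \tau_\ell(y)=\ell R.$$
These numbers increase with $j$, and depend on $y$ only through its fingerprint.

A *block* $(y,i)$ consists of $y$, an index $i\in\{1,\dots,\ell R\}$ in fixed-width binary, and a final 0. Put
$$\langle y\rangle=(y,1)(y,2)\cdots(y,\ell R).$$

Once $K$ is fixed, a step of the branching program that reads $K$ can be regarded as reading $y_1$ and ignoring it. So step $j$ reads a bit of $y$ whose position does not depend on $K$.

For every $\kappa$, every step $j$, and each of the five nodes $s$ at that step, $A_0$ contains a *module* $(\kappa,j,s)$. The module reads blocks as follows.

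- It checks that its first block $(y,i)$ has $i=\tau_{j-1}(y)+1$.
- It checks that each later block has the same fingerprint as its predecessor, and an index larger by one.
- On the final 0 of a block $(y,i)$ with $i=\tau_j(y)$, it leaves by one of two exit transitions. The exit is selected by the bit of this $y$ that step $j$ reads.

A malformed block or a failed check leads to a rejecting sink. In $A_0$ the exits also lead to the sink. There is one accepting state, all of whose transitions lead to the sink. A module stores two fingerprints, two indices, a position and a bit. So $A_0$ has size $\mathrm{poly}(\lambda)$, and it does not depend on $K$.

To obtain $A_{K,\kappa}$, connect the $5\ell$ modules labeled $\kappa$ according to the branching program for $F_K$. Move the start state to the module of the initial node, and send the accepting exits of step $\ell$ to the accepting state. This takes $e\le10\ell+1$ edits, and condition (i) holds.

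For (ii), fix a word $z$ that is not an encoding. It can be accepted only if it is a sequence of blocks with first index 1 and last index $\ell R$. In that case it has adjacent blocks $(y,i)$ and $(y',i')$ with $(y',i')\ne(y,i+1)$. Fix such a pair. If $z$ is accepted, one of two things happens:

- one module reads both blocks, so that $\pi_r(y)=\pi_r(y')$ and $i'=i+1$;
- consecutive modules read them, so that $i=\tau_j(y)$ and $i'=\tau_j(y')+1$ for some $0<j<\ell$.

Both are impossible if $y=y'$. If $y\ne y'$, the fingerprints are equal with probability at most $\lambda/R^3\le R^{-2}$. When they differ, acceptance requires $\phi(y)\equiv i$ and $\phi(y')\equiv i'-1\pmod R$. The two values of $\phi$ are then independent and uniform, so this has probability $R^{-2}$. Thus (ii) holds with $\eta=2/R^2$, and by Lemma 12 more than $R^2/12$ queries are needed.

However, $m=O(\ell\lambda R)$ and $\log n=O(\log\lambda)$. For large $\lambda$ the supposed bound is at most $\lambda^cR^{2-\gamma}$, where $c$ does not depend on $b$. Taking $b>c/\gamma$ gives a contradiction. □

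Section 3 relied on a faulty transition erasing all memory of the input. In a tree, a fault erases the memory of only one subtree. Consider deterministic bottom-up tree automata with $n$ states. An edit changes the result of one rule, and $m$ is the size of the largest counterexample.

**THEOREM 14.** *Under the Assumption, no polynomial-time algorithm revises these tree automata with $\mathrm{poly}(e,m,\log n)$ queries.*

PROOF. Let $|\mathbb F|=R=\Theta(\lambda^b)$. Use one binary symbol and the leaf symbols $0,1,\star,z_1,\dots,z_{|K|}$. The tree $\langle y\rangle$ is a left comb. Its leftmost leaf is $\star$, and its other leaves spell $\ell$ copies of the block $z_1\cdots z_{|K|}\,y$.

The leaves 0 and 1 go to states of their own. In the initial automaton, $z_i$ goes to a state $(i,0)$, and $\star$ goes to an absorbing rejecting state. There are also states $(i,1)$.

For each $r\in\mathbb F$, the initial automaton contains a word automaton that runs up the spine and reads the states of the leaves. It checks that there are $\ell$ well-formed blocks and that their $y$-parts have equal fingerprints $\pi_r$. It also executes step $j$ of the branching program on block $j$, taking key bits from the states $(i,\cdot)$. It accepts if the checks pass and the program accepts. All other combinations of states lead to the rejecting state.

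The target sends $z_i$ to $(i,K_i)$, and sends $\star$ to the start of the word automaton for a random $\kappa=r$. Conditions (i) and (ii) hold with $\eta=\lambda/R$. Here $e\le|K|+1$ and $m=O(\ell(|K|+\lambda))$ are independent of $b$, and $\log n=O(\log\lambda)$. For large enough $b$, the bound $R/(6\lambda)$ of Lemma 12 exceeds any given polynomial in these quantities. □

## 6. CONCLUSIONS, FUTURE WORK

Every DFA can be revised in polynomial time with a number of queries that depends only polylogarithmically on its size. The price is a polynomial dependence on the counterexample length. Under the Assumption, the best exponent of that length lies between 2 and 3, and we have not determined it.

We have not optimized the exponent of $e$. The present bound improves on relearning only when $e$ and $m$ are small compared with $n$. Lowering it, perhaps by keeping the predictors from one phase to the next, would be the first step toward a practical algorithm. It also remains open whether weighted automata can be revised in the same sense.
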